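# Asynchronous Pipeline Parallel Training at the Synchronous Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous pipeline keeps all $P$ of its stages busy with one copy of the weights, but its gradients are up to $P$ steps old. Existing guarantees compensate by shrinking the step size from $1/\lambda$ to about $1/(\lambda P)$, where $\lambda$ is the sharpness of the loss. When sharpness limits training, this cancels the gain in utilization. We show that the factor $P$ can be removed when neighboring layers have similar gradients, as they do in residual networks. With per-stage learning rates proportional to a suitable power $\tau^{-p}$ of the delay, plain asynchronous backpropagation is stable at a step size of order $1/(\lambda+P\nu)$, where $\nu$ does not involve $\lambda$. For convex losses on nonlinear networks, it also follows the trajectory of sequential training, with an error bound independent of $\lambda$. For a class of residual networks whose features can move by order one, the time to cover a fixed stretch of training falls from order $\lambda P$ to order $\lambda+P$. For identical layers the effect has a sharp threshold in $p$, at the Littlewood–Salem–Izumi constant $0.3084\ldots$.

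## 1 Introduction

Pipeline parallelism places consecutive layers of a network on different workers. Synchronous pipelines keep the forward and backward passes consistent by idling workers [1] or by storing old weights [2]. Yang et al. [3] proposed PipeMare, which does neither. They found that it trains ResNets and Transformers well with about one hundred stages, provided that each stage's learning rate is divided by a power $\tau^p$ of its delay. They anneal $p$ from $1$ to $0$.

Their theory is more pessimistic than their experiments. On a quadratic with curvature $\lambda$ and delay $\tau$, the stability threshold is $\frac2\lambda\sin\frac{\pi}{4\tau+2}$, and momentum does not change its order. If this law governed deep pipelines, they would take $P$ times more steps per unit time, each about $P$ times smaller. This leaves a basic question: *can an asynchronous pipeline use the step size of sequential training and learn the same model?*

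We show that it can. A fine-grained pipeline contains every delay from $1$ to $P$. If its stages act on the sharp directions of the loss in similar ways, fresher stages correct the overshoot of staler ones. With power-law learning rates, this correction removes energy at every time scale of the pipeline. The paper is organized as follows.

- In Section 2, we define *depth-coherent* objectives, which formalize this similarity between stages.
- In Section 3, we prove that the asynchronous pipeline is stable on these objectives at step size of order $1/(\lambda+P\nu)$ (Theorem 1), and that it tracks sequential training (Theorem 2). Both results allow nonconvex objectives and different forward and backward weights. We also find the critical exponent (Theorem 3).
- In Section 4, we prove that a class of nonlinear residual networks is depth-coherent. This gives a speedup linear in $P$ for sharp losses, with no assumption on the trajectory (Theorem 4).

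### 1.1 Related Work

**Delayed gradients.** The $1/(\lambda\tau)$ threshold for a single delay appears in [3, 4]. Delay does not affect the leading noise term of SGD, but it multiplies the curvature term [5, 6]. Our subject is the curvature term.

**Pipeline theory.** Convergence guarantees for asynchronous pipelines include [7, 8, 9]. Their delay terms multiply a smoothness constant by a power of the depth. Colin et al. [10] show that a factor of the depth is unavoidable for arbitrary smooth computation graphs. Some structural assumption is therefore necessary for our results.

**Distributed delays.** Mitliagkas et al. [11] observed that geometrically distributed staleness acts as momentum. The closest works to ours are [12, 13]. They linearize pipelined training, describe it through per-layer tangent kernels, and study the resulting stability threshold. We identify learning rates for which the $1/P$ threshold disappears, and prove this for the nonlinear dynamics.

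**Tools.** That a positive definite memory kernel dissipates energy is classical for Volterra equations [14, 15]. The constant $0.3084\ldots$ comes from the theory of cosine sums [16]. We also use two standard ideas from partial differential equations: freezing coefficients, as in Gårding's inequality, and multiplier estimates in fractional Sobolev norms [17]. We prove the discrete versions that we need.

## 2 Preliminaries

### 2.1 Model of Pipeline Parallelism

**Delay.** We use the model of [3] with two microbatches per minibatch. The forward delays are then $1,\dots,P$ and the backward delays are zero. We label each stage by its forward delay $s$, so stage $P$ reads the input and stage $1$ produces the output. Padding if necessary, all stages have the same number of weights.

**Learning rates.** Fix an exponent $p\in[0,1)$. Stage $s$ uses the learning rate
$$\alpha_s=\eta Pq_s,\qquad q_s=s^{-p}/Z,\qquad Z=\sum_{s=1}^Ps^{-p}.$$
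This is technique T1 of [3] with its exponent held fixed, and $\eta$ is the average learning rate. We have $P^{1-p}\le Z\le P^{1-p}/(1-p)$. Hence every stage has $\alpha_s\ge(1-p)\eta$, and the freshest $o(P)$ stages carry a vanishing share of the total.

We divide the weights of stage $s$ by $\sqrt{Pq_s}$, so that all stages have step size $\eta$. Everything below is in these coordinates, and $|\cdot|$ is the Euclidean norm.

**Updates.** Let $\nabla f(u,v)$ be the result of backpropagation with weights $u$ in the forward pass and $v$ in the backward pass. The asynchronous pipeline runs
$$w_{t+1}=w_t-\eta g_t,\qquad g_t=\nabla f(u_t,w_t)+\xi_t,\qquad (u_t)_s=(w_{t-s})_s, \tag{1}$$
with $w_t=w_0$ for $t\le0$. As in the analysis of [3], the gradient noise $\xi_t$ is an arbitrary additive sequence. We compare (1) with sequential training that has the same learning rates and noise:
$$y_{t+1}=y_t-\eta\,(\nabla f(y_t)+\xi_t),\qquad y_0=w_0. \tag{2}$$

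**Time.** A step of (1) takes $O(1)$ pipeline slots. A step of (2), executed as in GPipe [1], takes $\Theta(P)$ slots.

### 2.2 Depth-Coherent Objectives

For a vector $x=(x_1,\dots,x_P)$ in weight space, put $\tilde x_s=x_s/\sqrt{q_s}$. For a gradient, this undoes the rescaling above, up to a factor common to all stages. The norm
$$|x|_\star^2=|\tilde x_1|^2+\sum_{s=2}^P\frac{|\tilde x_s-\tilde x_{s-1}|^2}{q_s}$$
measures how quickly $x$ changes with depth. For a sequence $k$, write $\operatorname{Var}(k)=|k_1|+\sum_{s\ge2}|k_s-k_{s-1}|$. By Cauchy–Schwarz, $|x|\le\operatorname{Var}(\tilde x)\le\sqrt2\,|x|_\star$.

We split the objective as $f=\ell\circ\Phi+h$. The map $\Phi$ gives the network outputs in which the loss is sharp, and $h$ collects everything else. Backpropagation is linear in the output error, so we write
$$\nabla f(u,v)=B(u,v)\,\nabla\ell(\Phi(u))+b(u,v),$$
where $B(u):=B(u,u)=\Phi'(u)^\top$ and $b(u,u)=\nabla h(u)$.

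**Definition.** The objective is *depth-coherent* on a closed convex set $\Omega$, with constants $\lambda,\rho,\beta\ge0$ and $V\ge1$, if the following hold for weights in $\Omega$.

- **(A1)** $\ell\ge0$, and $\nabla\ell$ is $\lambda$-Lipschitz on the whole output space.
- **(A2)** $h\ge0$, $b$ is $\rho$-Lipschitz in each argument, and $|\nabla h|^2\le4\rho h$.
- **(A3)** For every output vector $e$, the gradient $x=B(u)e$ satisfies $\min_s|\tilde x_s|\ge|e|$ and $|x|_\star\le V|e|$.
- **(A4)** $B$ is $\beta$-Lipschitz in each argument, as an operator into the norm $|\cdot|_\star$.

The last inequality in (A2) is automatic when $\Omega$ is the whole space. Condition (A3) says that every stage can move the outputs $\Phi$, and that neighboring stages move them similarly. No such structure is required of $h$. Weight stashing is the special case in which $B$ and $b$ ignore $v$.

## 3 Training at the Synchronous Step Size

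### 3.1 Stability

**The problem.** Take $P$ identical scalar stages:
$$\Phi(w)=\sum_s\sqrt{q_s}\,w_s,\qquad \ell(z)=\lambda z^2/2,\qquad h=0. \tag{3}$$
Without noise, the output $z_t=\Phi(u_t)$ satisfies $z_{t+1}=z_t-\eta\lambda\sum_{s\le t}q_sz_{t-s}$. If the gradient oscillates at frequency $\omega$, stage $s$ removes energy at a rate proportional to $q_s\cos s\omega$. For any single delay, this rate is negative at some frequencies. We need the sum over stages to be positive, and to stay positive when the stages differ and their Jacobians move.

**The theory.** Let $F(x)=\int_0^xy^{-p}\cos y\,dy$ and $c_p=\inf_{x\ge1}F(x)$. The Littlewood–Salem–Izumi constant $p_0=0.3084\ldots$ is the exponent at which $F(3\pi/2)=0$. For $p>p_0$ we have $c_p>0$ (Appendix A.1).

Put $U=(V+\sqrt{V^2-1})^2$. We call $p\in(0,1)$ *admissible* for $V$ if
$$\mu:=\max\left\{\frac{\cos1}{1-p}-\pi U,\ \ c_p-(U-1)\Big(\frac1{1-p}+\pi\Big)\right\}>0. \tag{4}$$
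For every $V$, all $p$ close enough to $1$ are admissible. Every $p\in(p_0,1)$ is admissible when $V$ is close enough to $1$.

For $\omega\in[-\pi,\pi]$, define $m=\min(P,1/|\omega|)$ and $\kappa(\omega)=(m/P)^{1-p}$. In this section, the positive constants $c,c_1,C$ depend only on $p$ and $V$.

**Lemma 1.** *Let $p$ be admissible for $V$.*

*(a) Every complex sequence $k$ satisfies $\big|\sum_sq_sk_se^{is\omega}\big|\le C\kappa(\omega)\operatorname{Var}(k)$.*

*(b) If $k_s\ge1$ for all $s$ and $\operatorname{Var}(k)\le U$, then*
$$\sum_sq_sk_s\cos s\omega\ \ge\ c_1\kappa(\omega)-CP^{p-1}|1-e^{i\omega}|^2.$$

The lemma suggests measuring a sequence $x$, with Fourier transform $\hat x(\omega)=\sum_tx_te^{-it\omega}$, by
$$\|x\|_-^2=\frac1{2\pi}\int_{-\pi}^\pi\kappa(\omega)\,|\hat x(\omega)|^2\,d\omega .$$
Our first theorem shows that the nonlinear pipeline dissipates this norm.

**Theorem 1.** *Let $f$ be depth-coherent on $\Omega$, and let $p$ be admissible for $V$. Suppose that $\Delta>0$ and*
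$$f(w_0)+\eta\sum_{t<T}|\xi_t|_\star^2\le\Delta. \tag{5}$$
*Put $\nu=\rho+\beta^2\Delta$, and suppose that*
$$\eta\le\frac{c}{\lambda+P\nu}. \tag{6}$$
*If $u_t,w_t\in\Omega$ for $t\le T$, then the sequence $g=(g_t)_{0\le t<T}$ and the losses satisfy*
$$\eta\,\|g\|_-^2\le C\Delta,\qquad \max_{t\le T}f(u_t)\le C\Delta .$$

No convexity is needed, and the constants do not depend on $T$. When $\Omega$ is the whole space and there is no noise, the theorem holds for all time and implies $\nabla f(u_t)\to0$. The term $P\rho$ in (6) cannot be removed, since $h$ may be a quadratic in the weights of stage $P$ alone [3, Lemma 1].

The main difficulty is that $\|g\|_-$ is much weaker than the Euclidean norm at high frequencies, so the motion of the Jacobians cannot be bounded one step at a time. However, the weights are sums of gradients. For $p>0$ this makes them regular enough that multiplication by the Jacobians is bounded in $\|\cdot\|_-$. The same estimate controls the discrepancy between forward and backward weights.

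**The technique.** *Hold the exponent of T1 at an admissible value and choose $\eta$ by (6).* This needs no stashed weights and no correction buffer. When $\lambda\ge P\nu$, it allows $\eta$ of order $1/\lambda$, which is also the limit for sequential training on (3).

### 3.2 Tracking sequential training

**The problem.** A stable method could still learn a different model. The usual comparison of two trajectories loses a factor $e^{\lambda\eta t}$, which gives no information at $\eta\approx1/\lambda$.

**The theory.** If the loss is convex in the network outputs, the sharpness drops out of the comparison. The objective $f$ may still be nonconvex.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\ell$ is convex and that $y_t\in\Omega$ for $t\le T$. Then*
$$\max_{t\le T}\big(|u_t-y_t|^2+|w_t-y_t|^2\big)\le C\eta P\Delta\,e^{C\nu\eta T},$$
$$\frac1T\sum_{t<T}|f(u_t)-f(y_t)|\le C\Delta\,\frac{\sqrt{P(T+P)}}{T}\,e^{C\nu\eta T}.$$

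For comparison, the descent lemma bounds the distance covered in $P$ sequential steps by $O(\sqrt{\eta P\Delta})$. Over a fixed horizon $\eta T$, the two runs stay within a constant multiple of that bound. For linear models, depth and sharpness also separate in the convergence rate.

**Corollary 1.** *In the setting of Theorem 1, let $\Omega$ be the whole space, let $\ell$ be convex, and let $\beta=0$, $h=0$, $b=0$ and $\xi=0$. With $\eta=c/\lambda$, every $w^*$ satisfies*
$$\frac1T\sum_{t<T}f(u_t)-f(w^*)\le C\,\frac{\lambda|w_0-w^*|^2+Pf(w_0)}{T}.$$

The corresponding bound for a single delay $P$ is $O(P\lambda|w_0-w^*|^2/T)$ [5, 6].

### 3.3 The critical exponent

The model (3) has $V=1$ and $\nu=0$. Theorem 1 therefore allows $\eta=c/\lambda$ for every $p\in(p_0,1)$. Below $p_0$, the factor $P$ returns.

**Theorem 3.** *For each $p\in[0,p_0)$ there is $C_p$ with the following property. For all large $P$ and every $\eta\ge C_p/(\lambda P)$, there is a curvature $\lambda'\in(0,\lambda]$ for which the noiseless pipeline on (3) is unbounded from every $z_0\ne0$.*

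In particular, uniform learning rates ($p=0$) obey the $1/(\lambda P)$ law even when all layers are identical. Table 1 summarizes the comparison.

| Method | Utilization | Weight memory | Step size | Slots to reach $\eta T=1$ |
|---|---|---|---|---|
| GPipe | $\Theta(1/P)$ | $W$ | $O(1/\lambda)$ | $\Omega(\lambda P)$ |
| PipeDream, $p<p_0$ | $1$ | $\Theta(PW)$ | $O(1/(\lambda P))$ | $\Omega(\lambda P)$ |
| Pipeline (1), $p<p_0$ | $1$ | $W$ | $O(1/(\lambda P))$ | $\Omega(\lambda P)$ |
| Pipeline (1), $p$ admissible | $1$ | $W$ | $c/(\lambda+P\nu)$ | $O(\lambda+P+P\nu)$ |

*Table 1: Worst-case behavior on depth-coherent objectives, for a fixed minibatch. $W$ is the size of one copy of the weights.*

## 4 Residual Networks

We now verify depth coherence for a nonlinear architecture with one residual block per stage. The network maps an input $x_P\in\mathbb R^d$ to an output $x_0$ by
$$x_{s-1}=x_s+P^{-1/2}W_s\,\phi(x_s)=x_s+\sqrt{q_s}\,w_s\,\phi(x_s). \tag{7}$$
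Here $W_s$ is the trained matrix, $w_s$ is its rescaled version, and $\phi$ is a fixed $C^2$ feature map with bounded derivative.

There are $n$ distinct training inputs. We assume that $\phi$ sends any $n$ distinct points to linearly independent vectors. One example consists of the monomials of degree less than $n$ in the coordinates of $\tanh x$. Alternatively, we allow $\phi(x)=x$ with the standard basis as inputs. In that case the outputs form the end-to-end matrix of a deep linear network, and the actual data enter only through the loss.

**Lemma 2.** *For every $R$ there are $V,\beta,c_0>0$, depending only on $R$, $\phi$ and the inputs, with the following property. For every $p\in(0,1)$ and all large $P$, the map $\Phi=(\text{the } n \text{ outputs})/c_0$ satisfies (A3) and (A4) on the ball $|w|\le R$.*

**Theorem 4.** *Fix $\phi$, the inputs, and positive numbers $R_0,\Delta,H$. There are $p\in(0,1)$, $C$ and $P_0$ such that the following holds for every $P\ge P_0$, $\varepsilon\in(0,1]$ and $\lambda>0$.*

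*Let $f$ be any nonnegative, convex, $\lambda$-smooth loss of the $n$ outputs of (7), viewed as a function of the weights. Let*
$$\eta\le\frac1{C(\lambda+P/\varepsilon^2)},\qquad T=\lfloor H/\eta\rfloor .$$
*If $|w_0|\le R_0$ and (5) holds, then*
$$\max_{t\le T}|u_t-y_t|\le\varepsilon,\qquad \frac1T\sum_{t<T}|f(u_t)-f(y_t)|\le\varepsilon .$$

The asynchronous pipeline thus reproduces sequential training up to horizon $H$ in $O(\lambda+P/\varepsilon^2)$ slots. GPipe, at a step size of order $1/\lambda$, needs $\Theta(\lambda P)$. The speedup is linear in $P$ once $\lambda\ge P/\varepsilon^2$.

Since $H$ and $\Delta$ are arbitrary, the activations and Jacobians may change by order one during the run. The conclusion concerns the weights themselves, so the two networks also agree to $O(\varepsilon)$ on any bounded set of test inputs.

## 5 Conclusion

The $1/(\lambda\tau)$ law for a single delay need not hold for a pipeline that contains all delays at once. On depth-coherent objectives, power-law learning rates let a pipeline with no bubbles and no stashed weights follow sequential training at a comparable step size.

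The results have limits. They concern gradient steps without momentum or adaptivity, and the sequential baseline uses the same per-stage learning rates. Noise is handled through the worst-case budget (5), which we do not claim is sharp for random minibatches. For nonlinear networks, the exponent and constants depend on the inputs and the horizon. The theorems therefore establish scaling in $P$ and $\lambda$, and do not predict the gain at a particular depth.

## A Supplementary material for Section 3

Throughout this appendix, $\lesssim$ and $\asymp$ hide constants that depend only on $p$ and $V$. Note that $1/\pi\le m\le P$.

### A.1 Proof of Lemma 1

We first check the sign of $c_p$. The local minima of $F$ on $(0,\infty)$ are at $3\pi/2+2\pi j$ for $j\ge0$. Their values increase with $j$, because each positive lobe of the cosine is followed by a negative lobe of smaller weight. Also,
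$$(\pi/2)^pF(3\pi/2)=\int_0^{3\pi/2}(2y/\pi)^{-p}\cos y\,dy$$
is strictly increasing in $p$. So $F(3\pi/2)$ has the sign of $p-p_0$. Since $F(1)>0$, we get $c_p>0$ for $p>p_0$.

If $|\omega|\le1/P$, then $\kappa=1$ and $\cos s\omega\ge\cos1$, so both parts of the lemma are immediate. Assume now that $m=1/|\omega|<P$.

(a) Any sum of consecutive terms $e^{is\omega}$ has modulus at most $\pi m$. By summation by parts, a sum of $s^{-p}e^{is\omega}$ over consecutive indices $s>m$ has modulus at most $\pi m^{1-p}$. Indices $s\le m$ contribute at most $m^{1-p}/(1-p)$. Writing $k$ as a sum of step functions gives
$$\Big|\sum_{s>m}s^{-p}k_se^{is\omega}\Big|\le\pi m^{1-p}\operatorname{Var}(k),\qquad \Big|\sum_{s}s^{-p}k_se^{is\omega}\Big|\le\Big(\frac1{1-p}+\pi\Big)m^{1-p}\operatorname{Var}(k). \tag{8}$$
Dividing by $Z\asymp P^{1-p}$ proves (a).

(b) We claim that $\sum_ss^{-p}k_s\cos s\omega\ge\mu m^{1-p}-C$. The indices $s\le m$ contribute at least $(m^{1-p}-1)\cos1/(1-p)$. With the first bound in (8), this proves the claim when $\mu$ is the first expression in (4).

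Otherwise $\mu$ is the second expression, and $c_p>0$. The factor $\sigma=\sin(\omega/2)/(\omega/2)$ lies in $[2/\pi,1]$, and $\sigma\cos s\omega=\int_{s-1/2}^{s+1/2}\cos x\omega\,dx$. On this interval $|s^{-p}-x^{-p}|\lesssim s^{-1-p}$, which is summable. Hence
$$\sigma\sum_ss^{-p}\cos s\omega=\int_0^Px^{-p}\cos x\omega\,dx+O(1)=m^{1-p}F(P/m)+O(1).$$
So $\sum_ss^{-p}\cos s\omega\ge c_pm^{1-p}-C$. The claim follows from the second bound in (8) applied to $k-1$, since $\operatorname{Var}(k-1)\le U-1$.

Finally, $\mu m^{1-p}-C\ge\frac\mu2m^{1-p}-C'm^{-2}$, and $m^{-2}\lesssim|1-e^{i\omega}|^2$. Divide by $Z$. ∎

### A.2 Estimates for sequences

For sequences indexed by $t\in\mathbb Z$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the $\ell^2$ inner product and norm. Define $\|x\|_+$ like $\|x\|_-$, with $1/\kappa$ in place of $\kappa$. These two norms are dual, and
$$\|x\|_-\le\|x\|\le\|x\|_+,\qquad P^{p-1}\|x\|^2\lesssim\|x\|_-^2 .$$
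Define $\|x\|_{\star,-}$ like $\|x\|_-$, using $|\cdot|_\star$. Then $\|x\|_-\le\sqrt2\|x\|_{\star,-}$.

The delay operator $S$ is given by $((Sx)_t)_s=(x_{t-s})_s$. It preserves $\|\cdot\|$ and $\|\cdot\|_\pm$. We write $(D_jx)_t=x_{t+j}-x_t$.

**Lemma 3.** *(a) If $\theta$ multiplies stage $s$ by the scalar $\theta_s$, then*
$$|\langle x,\theta Sx'\rangle|\lesssim\operatorname{Var}(\theta)\,\|x\|_{\star,-}\|x'\|_{\star,-}.$$
*(b) For a fixed $u\in\Omega$ and a finitely supported output sequence $e$,*
$$\langle B(u)e,SB(u)e\rangle\ge c_1\|e\|_-^2-CP^{p-1}\|D_1e\|^2.$$

*Proof.* (a) By Parseval's identity, the inner product is an integral of sums $\sum_sq_sk_se^{is\omega}$. Here $k_s$ is $\theta_s$ times the inner product of the stage-$s$ components of $\hat x$ and $\hat x'$, divided by $q_s$. Since $\operatorname{Var}$ is submultiplicative up to a constant, $\operatorname{Var}(k)\lesssim\operatorname{Var}(\theta)|\hat x|_\star|\hat x'|_\star$. Apply Lemma 1(a).

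(b) Condition (A3) extends to complex vectors by separating real and imaginary parts. Let $x$ be the image under $B(u)$ of a complex unit vector, and put $k_s=|\tilde x_s|^2\ge1$. Then $1\le|\tilde x_1|\le V$, and Cauchy–Schwarz gives $\sum_{s\ge2}|\tilde x_s-\tilde x_{s-1}|\le\sqrt{V^2-1}$.

Let $v_s$ be the partial sums defining $\operatorname{Var}(\tilde x)$. Then $|k_s-k_{s-1}|\le v_s^2-v_{s-1}^2$, so $\operatorname{Var}(k)\le\operatorname{Var}(\tilde x)^2\le U$. Apply Lemma 1(b) at each frequency. ∎

For a sequence in any normed space, define two seminorms:
$$[x]^2=P^p\sum_{j=1}^Pj^{-2-p}\|D_jx\|^2,\qquad \{x\}^2=P^{1-p}\sum_{j=1}^Pj^{p-2}\|D_jx\|^2 .$$
Comparing coefficients gives $\{x\}\le\sqrt P\,[x]$.

**Lemma 4.** *Let $x$ take values in a Euclidean space. Whenever the right sides are finite:*

*(a) $[x]\lesssim\sqrt P\,\|D_1x\|_-$.*

*(b) $|x_t-x_{t'}|\lesssim[x]$ if $|t-t'|\le P$.*

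*(c) For $x\in\ell^2$, $\|x\|_+\asymp\|x\|+\{x\}$ and $\|Sx-x\|_+\lesssim\{x\}$.*

*(d) Suppose that $x$ vanishes outside an interval, and that on this interval $|x_t|\le X$ and $|x_t-x_{t'}|\le L|\zeta_t-\zeta_{t'}|$. Then $\{x\}\lesssim\sqrt P\,(X+L[\zeta])$.*

*(e) Let $M_t$ be operators between Euclidean spaces, with operator norm at most $X$ on the support of $x$. Then $\|Mx\|_-\lesssim(X+[M])\|x\|_-$.*

*Proof.* (a) For $j\le P$, the Fourier multiplier taking $D_1x$ to $D_jx$ has modulus at most $\pi\min(j,m)$. Moreover,
$$P^p\sum_jj^{-2-p}\min(j,m)^2\lesssim P^pm^{1-p}=P\kappa .$$

(b) Square $\|D_jx\|\le\|D_ix\|+\|D_{j-i}x\|$ and average over $1\le i\le j$. This gives $\|D_jx\|^2\le\frac4j\sum_{i\le j}\|D_ix\|^2$. Hence, for $j\le P$,
$$\|D_jx\|^2\le4j\,(j/P)^p[x]^2,\qquad \|D_jx\|^2\le4(j/P)^{1-p}\{x\}^2. \tag{9}$$
Let $A_jx_t$ be the average of $x_t,\dots,x_{t+j-1}$. By Cauchy–Schwarz,
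$$|A_jx_t-A_{2j}x_t|\le j^{-1/2}\|D_jx\|. \tag{10}$$
Let $J$ be the largest power of two not exceeding $P$. Summing (10) over powers of two and using $p>0$ gives $|x_t-A_Jx_t|\lesssim[x]$. Also $|A_Jx_t-A_Jx_{t'}|\le J^{-1/2}\|D_{|t-t'|}x\|\lesssim[x]$.

(c) The Fourier weight of $\{x\}^2$ is $\sigma(\omega)=P^{1-p}\sum_{j\le P}j^{p-2}|1-e^{ij\omega}|^2$. The bound $|1-e^{ij\omega}|\le\min(j/m,2)$ gives $\sigma\lesssim1/\kappa$. The terms with $j\le\max(1,m)$ give $\sigma\gtrsim(m\omega)^2/\kappa$. Either $\kappa=1$ or $m|\omega|=1$, so $1+\sigma\asymp1/\kappa$. The second claim follows from $|1-e^{is\omega}|\le2m|\omega|$ for $s\le P$.

(d) Pairs $(t,t+j)$ inside the interval contribute at most $L^2\{\zeta\}^2\le PL^2[\zeta]^2$. At most $2j$ pairs have exactly one end inside. These contribute at most $2X^2P^{1-p}\sum_{j\le P}j^{p-1}\lesssim PX^2$.

(e) Radial retraction onto a ball is $2$-Lipschitz in any normed space. We may therefore assume that $|M_t|\le X$ for all $t$. By duality and (c), it suffices to show that $\{M^*\varphi\}\lesssim(X+[M])\|\varphi\|_+$ for $\varphi\in\ell^2$.

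For $j\le P$, let $j'$ be the largest power of two not exceeding $j$. Then
$$|D_j(M^*\varphi)_t|\le X|D_j\varphi_t|+2X|\varphi_t-A_{j'}\varphi_t|+|D_jM_t|\,|A_{j'}\varphi_t| .$$
The first term contributes $O(X^2\{\varphi\}^2)$ to the squared seminorm. So does the second, because $\|\varphi-A_{j'}\varphi\|^2\le\frac2j\sum_{i\le j}\|D_i\varphi\|^2$ and $\sum_{j\ge i}j^{p-3}\lesssim i^{p-2}$.

For the third term, sum (10) from $j'$ to $J$. The second bound in (9) and $|A_J\varphi_t|\le J^{-1/2}\|\varphi\|$ give
$$|A_{j'}\varphi_t|^2\lesssim j^{-p}P^{p-1}\|\varphi\|_+^2 .$$
Up to a constant, this term contributes $\sum_{j\le P}j^{-2}\|D_jM\|^2\|\varphi\|_+^2\le[M]^2\|\varphi\|_+^2$. ∎

### A.3 Proof of Theorem 1

Put $E=\sqrt{\Delta/\eta}$ and $\delta=\sqrt c\le1$. By (5), $\|\xi\|_{\star,-}\le E$ and $\|\xi\|\le\sqrt2E$. Condition (6) and the definition of $\nu$ give
$$\eta\lambda\le\delta,\quad \eta P\nu\le\delta,\quad \sqrt{(\lambda+P\rho)\Delta}\le\delta E,\quad \beta\eta\sqrt P\,E\le\delta,\quad \beta\sqrt{\rho\Delta}\le\nu. \tag{11}$$

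At horizon $T$, we set $g_t=0$ outside $[0,T)$. This extends $u$ and $w$ to all of $\mathbb Z$ without changing them for $t\le T$, and $D_1u=-\eta Sg$. We then have
$$[u]=[w]\lesssim\eta\sqrt P\|g\|_-,\qquad \sup_t|u_t-w_t|\lesssim[w],\qquad \|u-w\|_++\eta\|g\|_+\lesssim\eta P\|g\|_-. \tag{12}$$
The first two bounds are Lemma 4(a,b), applied to each stage and summed in squares. For the third, the multiplier taking $g$ to $u-w$ has modulus at most $\pi\eta m$, and $m^2/\kappa\le P^2\kappa$. The bound on $\|g\|_+$ also uses $m\ge1/\pi$.

**Step 1: splitting the gradient.** By (A3), $B(u)^\top B(u)\succeq I$. Define
$$\psi(u)=-\big(B(u)^\top B(u)\big)^{-1}B(u)^\top\nabla h(u),\qquad e_t=\nabla\ell(\Phi(u_t))-\psi(u_t).$$
Then $|\psi(u)|\le|\nabla h(u)|$. Let $\bar B_t$ and $\bar b_t$ be the averages of $B(\cdot)$ and $\nabla h$ over the segment from $u_t$ to $u_{t+1}$. Put $B_t=B(u_t,w_t)$, $B_t^\circ=B(u_t)$, and
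$$a_t=B_t\psi(u_t)+b(u_t,w_t),\qquad a_t^\circ=B_t^\circ\psi(u_t)+\nabla h(u_t),\qquad \bar a_t=\bar B_t\psi(u_t)+\bar b_t .$$
The sequences $e,a,a^\circ,\bar a,\xi$ are set to zero outside $[0,T)$. The operator sequences are extended to $\mathbb Z$ by projecting their arguments onto $\Omega$, which preserves their Lipschitz bounds. By construction,
$$g=Be+a+\xi,\qquad (B_t^\circ)^\top a_t^\circ=0 .$$

**Step 2: the induction.** Let $N_T=\|e\|_-+\|a^\circ\|+\|g\|_-$ at horizon $T$. We prove by induction on $T$ that
$$f(u_T)\le K\Delta,\qquad N_T\le KE, \tag{13}$$
for a constant $K=K(p,V)\ge1$ chosen at the end. The case $T=0$ is trivial. We write $\lesssim_K$, $O_K$ and $C_K$ when constants may also depend on $K$. Since $c$ is chosen after $K$, any quantity $C_K\delta$ can be made as small as we wish.

Assume (13) at all horizons below $T$. For $t<T$, the inequality $|\nabla\ell|^2\le2\lambda\ell$, together with (A2) and (11), gives
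$$|\nabla h(u_t)|\lesssim_K\sqrt{\rho\Delta},\qquad |\nabla\ell(\Phi(u_t))|+|e_t|+|a_t^\circ|\lesssim_K\delta E. \tag{14}$$
By (12) at horizon $T-1$, we have $|u_t-w_t|\lesssim_K\eta\sqrt PE$ for $t<T$. Hence $B_t$ has norm at most $V+1$ as an operator into $|\cdot|_\star$, and $|g_t|\le\sqrt2E+C_K\delta E$.

Passing from horizon $T-1$ to $T$ adds one term to each sequence. So $N_T\le(K+2)E$, and (12) at horizon $T$ gives
$$[w]\lesssim_K\eta\sqrt PE,\qquad \beta[w]\lesssim_K\delta,\qquad \nu\big(\|u-w\|+\|D_1u\|\big)\lesssim_K\delta E. \tag{15}$$

**Step 3: the discrepancy and the remainder.** Let $\zeta_t=(u_t,u_{t+1},w_t)$, so that $[\zeta]\lesssim[w]$. All three operator sequences are $O(\beta)$-Lipschitz functions of $\zeta_t$. By (12) and Lemma 4(b), their pairwise differences have norm $O(\beta[w])$. Lemma 4(e) gives
$$\|B^\circ e\|_{\star,-}\lesssim\|e\|_-,\qquad \|(B-B^\circ)e\|_{\star,-}+\|(\bar B-B^\circ)e\|_{\star,-}\lesssim_K\delta E. \tag{16}$$

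The matrix multiplying $\nabla h$ in $\psi$ has norm at most $1$ and is $O(\beta)$-Lipschitz. By (14) and (11), $|\psi(u_t)-\psi(u_{t'})|\lesssim_K\nu|u_t-u_{t'}|$ on $[0,T)$. On this interval, each of $a,a^\circ,\bar a$ is therefore $O_K(\nu)$-Lipschitz in $\zeta_t$, and is bounded by $O_K(\sqrt{\rho\Delta}+\nu[w])$. Lemma 4(d) gives
$$\{a\}+\{a^\circ\}+\{\bar a\}\lesssim_K\sqrt{P\rho\Delta}+\sqrt P\,\nu[w]\lesssim_K\delta E .$$
Also $\|a-a^\circ\|+\|\bar a-a^\circ\|\lesssim_K\nu(\|u-w\|+\|D_1u\|)\lesssim_K\delta E$. By Lemma 4(c), $\|a^\circ\|_+\lesssim_KE$ and
$$\|a-a^\circ\|_++\|Sa-a^\circ\|_++\|S^{-1}\bar a-a^\circ\|_+\lesssim_K\delta E. \tag{17}$$

**Step 4: the descent inequality.** Let $z'_t=\Phi(u_{t+1})-\Phi(u_t)=-\eta\bar B_t^\top(Sg)_t$ on $[0,T)$, and zero elsewhere. For any output sequence $x$ supported there, $\|\bar Bx\|_{\star,-}\le V\|x\|$. Lemma 3(a), (16) and (17) then give
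$$|\langle x,z'\rangle|\le\eta|\langle\bar Bx,S(Be+\xi)\rangle|+\eta\|\bar Bx\|\,\|a\|\lesssim_K\eta E\|x\| .$$
Thus $\|z'\|\lesssim_K\eta E$. Smoothness of $\ell$ and the fundamental theorem of calculus for $h$ give
$$f(u_{t+1})-f(u_t)\le\langle\bar B_te_t+\bar a_t,\ u_{t+1}-u_t\rangle+\tfrac\lambda2|z'_t|^2 .$$
Summing over $t<T$,
$$f(u_T)+\eta Q\le\Delta+C_K\delta\Delta,\qquad Q:=\langle\bar Be+\bar a,\ Sg\rangle. \tag{18}$$

We split $Q$ into three parts. By Lemma 3(a), (16) and (17), each of the following holds up to an error $O_K(\delta E^2)$:
$$\begin{aligned}
\langle\bar Be,S(Be+\xi)\rangle&\approx\langle B^\circ e,SB^\circ e\rangle+\langle B^\circ e,S\xi\rangle,\\
\langle\bar Be,Sa\rangle&\approx\langle B^\circ e,a^\circ\rangle=0,\\
\langle S^{-1}\bar a,g\rangle&\approx\langle a^\circ,B^\circ e+a^\circ+\xi\rangle=\|a^\circ\|^2+\langle a^\circ,\xi\rangle .
\end{aligned}$$
Bounding the noise terms by Lemma 3(a) and Cauchy–Schwarz,
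$$Q\ge\langle B^\circ e,SB^\circ e\rangle+\|a^\circ\|^2-CE\big(\|e\|_-+\|a^\circ\|\big)-C_K\delta E^2. \tag{19}$$

We will also need a bound on $D_1e$. Inside $[0,T)$ its terms are at most $\lambda|z'_t|+C_K\nu|u_{t+1}-u_t|$. Its two boundary terms are bounded by (14). Hence
$$\|D_1e\|\lesssim_K\delta E. \tag{20}$$

**Step 5: freezing the Jacobian.** Let $L\ge2$ be an integer and $N=LP$. For $k\in\mathbb Z$, let $e^k$ be the restriction of $e$ to the window $[k,k+N)$. Two times at distance $s$ lie in exactly $N-s$ common windows. With $\theta_s=N/(N-s)$, we therefore have the identity
$$\langle B^\circ e,SB^\circ e\rangle=\frac1N\sum_k\langle B^\circ e^k,\theta SB^\circ e^k\rangle .$$
Here $\operatorname{Var}(\theta-1)=1/(L-1)$.

In each window that meets $[0,T)$, choose a time $t_k$ in the intersection and put $B^k=B(u_{t_k})$. Lemma 4(b,e) and (15) give
$$\|(B^\circ-B^k)e^k\|_{\star,-}\lesssim L\beta[w]\,\|e^k\|_-\lesssim_KL\delta\|e^k\|_- .$$
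Once $C_KL\delta\le1$, the two parts of Lemma 3 yield
$$\langle B^\circ e^k,\theta SB^\circ e^k\rangle\ge\Big(c_1-\frac CL-C_KL\delta\Big)\|e^k\|_-^2-CP^{p-1}\|D_1e^k\|^2. \tag{21}$$

Averaging over windows multiplies the $j$th Fourier coefficient of $\kappa$ by $(1-|j|/N)_+$. In other words, it convolves $\kappa$ with the Fejér kernel. This kernel is nonnegative, and its mass on $|\omega|\le1/N$ is at least an absolute constant. A shift of at most $1/P$ changes the periodic function $\kappa$ by at most a factor of two. Therefore, uniformly in $L$,
$$\frac1N\sum_k\|e^k\|_-^2\gtrsim\|e\|_-^2 .$$
Counting the two ends of each window and using (20), we also get
$$\frac{P^{p-1}}N\sum_k\|D_1e^k\|^2\le\|D_1e\|^2+\frac{2P^{p-1}}N\|e\|^2\le C_K\delta E^2+\frac CL\|e\|_-^2 .$$
Choose $L$ large, depending only on $p$ and $V$, and then take $\delta$ small. Summing (21) gives
$$\langle B^\circ e,SB^\circ e\rangle\ge c_2\|e\|_-^2-C_K\delta E^2, \tag{22}$$
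where $c_2\in(0,1]$ does not depend on $K$.

**Step 6: closing the induction.** Combine (18), (19) and (22), and apply Young's inequality to the linear terms in (19). Once $C_K\delta\le1$,
$$f(u_T)+\frac{c_2}2\,\eta\big(\|e\|_-^2+\|a^\circ\|^2\big)\le C\Delta .$$
By (16) and (17), $\|g\|_-\lesssim\|e\|_-+\|a^\circ\|+E$. So (13) holds at horizon $T$ with a constant $K_0$ that does not depend on $K$. Set $K=\max(K_0,1)$ and then choose $c$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

We keep the notation of Appendix A.3. The constant $K$ is now fixed, and we may decrease $c$ further.

**The sequential run.** Put $\gamma_t^*=\nabla f(y_t)$. If $f(y_t)\le\Delta$, then $f$ has a quadratic upper bound on $\Omega$ at $y_t$ with curvature $O(\lambda+\beta\sqrt{\lambda\Delta}+\rho)$. This is $O(\lambda+\nu)$, and hence at most $1/\eta$. Therefore
$$f(y_{t+1})\le f(y_t)-\tfrac\eta2|\gamma_t^*|^2+\tfrac\eta2|\xi_t|^2 .$$
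By induction and (5), $f(y_t)\le\Delta$ for $t\le T$, and $\|\gamma^*\|\le\sqrt2E$. So $g^*=\gamma^*+\xi$, restricted to $[0,T)$, has $\|g^*\|\le3E$. Holding $y$ constant outside $[0,T]$, Lemma 4(a) gives $[y]\lesssim\sqrt{\eta P\Delta}$.

**The distance identity.** Let $r_t=w_t-y_t$. Let $d_t=u_t-y_t$ on $[0,T)$, and zero elsewhere. Put
$$X=\max_{t\le T}|r_t|+\sqrt{\eta P\Delta},\qquad Y=\sqrt{\eta\nu}\,\|d\| .$$
By (12) and Theorem 1, the quantities $|d_t|$, $|u_t-w_t|$, $[u]$, $[w]$ and $[y]$ are all $O(X)$. Telescoping $|r_t|^2$ gives
$$|r_T|^2=-2\eta\Big\langle g-g^*,\ d+(w-u)-\tfrac\eta2(g-g^*)\Big\rangle .$$
We have $\|g-g^*\|_-\lesssim E$. As in (12), the last two vectors have $\|\cdot\|_+$ norm $O(\eta PE)$. With $\gamma=g-\xi$, this gives
$$|r_T|^2\le-2\eta\langle\gamma-\gamma^*,d\rangle+C\eta P\Delta. \tag{23}$$

**Using convexity.** On $[0,T)$, define the remainder
$$R_t=\Phi(y_t)-\Phi(u_t)+B_t^\top d_t=\int_0^1\big(B_t-B(y_t+\vartheta d_t)\big)^\top d_t\,d\vartheta ,$$
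and set it to zero elsewhere. It satisfies $|R_t|\lesssim\beta(|d_t|+|u_t-w_t|)|d_t|$.

Apply convexity of $\ell$ at $\Phi(u_t)$, where its gradient is $e_t+\psi(u_t)$. Using $\beta|\psi(u_t)|\lesssim\nu$ and (A2),
$$f(u_t)-f(y_t)\le\langle\gamma_t,d_t\rangle-\langle e_t,R_t\rangle+C\nu\big(|d_t|^2+|u_t-w_t|^2\big). \tag{24}$$
By (A3), $|\nabla\ell(\Phi(y_t))|\le|\gamma_t^*|+|\nabla h(y_t)|$. Convexity at $\Phi(y_t)$ therefore gives
$$f(y_t)-f(u_t)\le-\langle\gamma_t^*,d_t\rangle+C\big(\beta|\gamma_t^*|+\nu\big)|d_t|^2. \tag{25}$$
Summed over $t$, the error terms in (24) and (25) are $O(\mathcal E)$, where
$$\mathcal E=|\langle e,R\rangle|+\beta\sum_t|\gamma_t^*||d_t|^2+\nu\big(\|d\|^2+\|u-w\|^2\big).$$

The integral formula shows that $|R_t|\lesssim\beta X|d_t|$, and that $R_t$ is $O(\beta X)$-Lipschitz in $(u_t,w_t,y_t)$ along the run. By Lemma 4(c,d),
$$\|R\|_+\lesssim\beta X\|d\|+\sqrt P\,\beta X^2 .$$
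We also have $\|e\|_-\lesssim E$, $\sum_t|\gamma_t^*||d_t|^2\lesssim EX\|d\|$, and $\eta\beta E\le\sqrt{\eta\nu}$. Together with (11) and (12), these give
$$\eta\mathcal E\lesssim XY+Y^2+\delta X^2. \tag{26}$$

**The bound on the weights.** Adding (24) and (25) gives $-\langle\gamma-\gamma^*,d\rangle\lesssim\mathcal E$. Insert this and (26) into (23). The same argument applies at every shorter horizon, and $X$ and $Y$ increase with the horizon. Hence
$$X^2\lesssim\eta P\Delta+XY+Y^2+\delta X^2 .$$
For small $\delta$, Young's inequality and (12) give
$$X^2\lesssim\eta P\Delta+Y^2\lesssim\eta P\Delta+\eta\nu\sum_{t<T}|r_t|^2 .$$
The discrete Grönwall inequality yields $X^2\lesssim\eta P\Delta\,e^{C\nu\eta T}$. Since $|u_t-w_t|\lesssim X$, this proves the first claim.

**The bound on the losses.** By Lemma 4(c,d), $\|d\|_+\lesssim\sqrt{T+P}\,X$. Inequality (24) bounds the signed sum of $f(u_t)-f(y_t)$ by $\|\gamma\|_-\|d\|_++C\mathcal E$. Inequality (25) bounds the sum of the negative parts by $\|\gamma^*\|\|d\|+C\mathcal E$. Using (26) and $Y^2\lesssim\eta\nu TX^2$,
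$$\sum_{t<T}|f(u_t)-f(y_t)|\lesssim EX\sqrt{T+P}+(1+\eta\nu T)X^2/\eta .$$
The bound on $X$ now gives the second claim. ∎

**Proof of Corollary 1.** Take $\Delta=f(w_0)$; the case $\Delta=0$ is trivial. Here $f$ is convex and $g_t=\nabla f(u_t)$. So
$$\sum_{t<T}\big(f(u_t)-f(w^*)\big)\le\sum_{t<T}\Big\langle g_t,\frac{w_t+w_{t+1}}2-w^*\Big\rangle+\Big\langle g,\ u-w+\frac\eta2g\Big\rangle .$$
The first sum on the right telescopes to at most $|w_0-w^*|^2/(2\eta)$. By (12) and Theorem 1, the last term is $O(\eta P\|g\|_-^2)=O(P\Delta)$. ∎

### A.5 Proof of Theorem 3

Put $a=\eta\lambda'$. The recursion for (3) has generating function
$$\sum_{t\ge0}z_tx^t=\frac{z_0}{1-x+a\sum_sq_sx^{s+1}} .$$
It has a pole at $x=1/\zeta$ whenever $a$ equals $a(\zeta):=(1-\zeta)/\sum_sq_s\zeta^{-s}$. A pole with $|\zeta|>1$ makes $z_t$ unbounded. It therefore suffices to find $|\zeta|>1$ with $a(\zeta)\in(0,C_p/P]$.

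Let $\zeta=e^{(\sigma+i\vartheta)/P}$, with $\sigma\in[0,1]$ and $\vartheta\in[\pi/2,3\pi/2]$. As $P\to\infty$, uniformly in this range,
$$P(1-\zeta)\to-(\sigma+i\vartheta),\qquad \sum_sq_s\zeta^{-s}\to(1-p)\int_0^1y^{-p}e^{-(\sigma+i\vartheta)y}\,dy .$$
At $\sigma=0$, write the second limit as $I_c-iI_s$. We have $I_s>0$, because $y^{-p}$ is nonincreasing and $\vartheta<2\pi$. The real part $I_c=(1-p)\vartheta^{p-1}F(\vartheta)$ is positive at $\pi/2$. It is negative at $3\pi/2$, because $p<p_0$.

At $\sigma=0$, the limit of $Pa(\zeta)$ is
$$\frac{\vartheta\,(I_s-iI_c)}{I_c^2+I_s^2}.$$
This is bounded and has positive real part on the whole interval. Its imaginary part has opposite signs at the two ends. By continuity and uniform convergence, $Pa(\zeta)$ has the same three properties for some fixed $\sigma>0$ and all large $P$. The intermediate value theorem gives a $\vartheta$ at which $a(\zeta)$ is real, positive and at most $C_p/P$. Take $\lambda'=a(\zeta)/\eta\le\lambda$. ∎

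## B Supplementary material for Section 4

### B.1 Proof of Lemma 2

In this proof, constants depend only on $R$, $\phi$ and the inputs. We first take $\Phi$ to be the unscaled outputs. Let $e=(e^1,\dots,e^n)$ be a unit output error, and let $x_s^i$ be the activations of input $i$ under the forward weights $u$. Backpropagation with backward weights $v$ computes
$$\delta_0^i=e^i,\qquad \delta_s^i=\delta_{s-1}^i+\sqrt{q_s}\,\phi'(x_s^i)^\top v_s^\top\delta_{s-1}^i .$$
The gradient $G=B(u,v)e$ has components
$$\tilde G_s=\sum_i\delta_{s-1}^i\,\phi(x_s^i)^\top .$$

**Upper bound.** Put $\sigma_s=\sqrt{q_s}\,(|u_s|+|v_s|)$. Then $\sum_s\sigma_s\le2R$ and $\sum_s\sigma_s^2/q_s\le4R^2$. Since $\phi$ grows at most linearly, Grönwall's inequality bounds all $x_s^i$ and $\delta_s^i$. Their increments between $s-1$ and $s$ are then $O(\sigma_s)$. Hence
$$|\tilde G_1|\lesssim1,\qquad |\tilde G_s-\tilde G_{s-1}|\lesssim\sigma_{s-1}+\sigma_s .$$
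Since $q_{s-1}\le2q_s$, we obtain $|G|_\star\lesssim1$.

**Lipschitz bound.** Differentiate along a unit direction $(\dot u,\dot v)$, and put $\sigma'_s=\sqrt{q_s}\,(|\dot u_s|+|\dot v_s|)$. The derivatives satisfy
$$|\dot x_{s-1}-\dot x_s|\lesssim\sigma_s|\dot x_s|+\sigma'_s,\qquad |\dot\delta_s-\dot\delta_{s-1}|\lesssim\sigma_s\big(|\dot\delta_{s-1}|+|\dot x_s|\big)+\sigma'_s,$$
with $\dot x_P=0$ and $\dot\delta_0=0$. By Grönwall's inequality they are bounded, with increments $O(\sigma_s+\sigma'_s)$.

By the product rule, the derivative of $\tilde G_s$ is bounded and has increments $O(\sigma_{s-1}+\sigma_s+\sigma'_{s-1}+\sigma'_s)$. As before, $|\dot G|_\star\lesssim1$. Integrating along segments in the ball proves (A4).

**Lower bound.** Let $v=u$ and $\Lambda=\sup|\phi'|$. Since $q_s\le P^{p-1}$, we have $\Lambda\sigma_s\le1/2$ for all large $P$. Then $\prod_s(1-\Lambda\sigma_s)\ge e^{-4\Lambda R}$. Consequently, at every stage,
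$$|x_s^i-x_s^j|\ge e^{-4\Lambda R}|x_P^i-x_P^j|,\qquad |\delta_s^i|\ge e^{-4\Lambda R}|e^i| .$$
The activations therefore range over a fixed compact set of $n$-tuples of distinct points. On this set, the smallest singular value of the matrix with columns $\phi(x^1_s),\dots,\phi(x^n_s)$ has a positive minimum. In the linear case, this matrix is a product of residual blocks, and its smallest singular value is at least $e^{-4\Lambda R}$.

In both cases $|\tilde G_s|\ge c_0$ for a constant $c_0>0$. Dividing the outputs by $c_0$ gives (A3) and preserves (A4). ∎

### B.2 Proof of Theorem 4

Let $\Omega$ be the ball of radius $R=R_0+3\sqrt{H\Delta}+2$. Take $V,\beta,c_0$ from Lemma 2. They do not depend on $p$, so we can choose $p$ admissible for $V$ and then choose $P_0$. The objective is depth-coherent on $\Omega$, with loss smoothness $c_0^2\lambda$, $\rho=0$ and $\nu=\beta^2\Delta$.

Take the constant $C$ in Theorem 4 large. Then (6) holds, $\eta P\le\varepsilon^2/C$, and $T\ge CHP/(2\varepsilon^2)$. The exponential factor in Theorem 2 is bounded because $\eta T\le H$. So both right sides in Theorem 2 are at most their targets, $\varepsilon^2$ and $\varepsilon$.

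It remains to show that the iterates stay in $\Omega$. Suppose that they do up to a time $t<T$. Appendix A.4 gives $|y_t-w_0|\le3\eta\sqrt t\,E\le3\sqrt{H\Delta}$. Theorem 2 at horizon $t$ then places $u_t$, $w_t$ and $y_t$ in the ball of radius $R-1$.

Step 2 of Appendix A.3 gives $|g_j|\lesssim E$ for $j\le t$, using only the iterates up to time $t$. Likewise, $f(y_t)\le\Delta$ gives $|\nabla f(y_t)+\xi_t|\lesssim E$. The next step therefore moves each of $u$, $w$ and $y$ by $O(\eta\sqrt PE)=O(\sqrt{\eta P\Delta})$, which is at most $1$ for large $C$. The iterates at time $t+1$ lie in $\Omega$, and the induction is complete. ∎
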